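# Opinion Dynamics under Social Pressure Need Not Converge for Smooth Monotone Response Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interacting Pólya urn model of social pressure, an agent declares an opinion with a probability that increases with its past frequency among her neighbors. Tang, Adler, Ajorlou and Jadbabaie showed that on undirected networks the time-averaged declarations approach the set of equilibria. Their Lyapunov function exists for all increasing, continuously differentiable, bijective response functions. We show that in this class the conclusion cannot be improved to convergence. Every nonempty compact connected subset of a Euclidean space occurs, up to homeomorphism, as the limit set with positive probability, on a connected unweighted network with $C^\infty$ strictly increasing responses. Eight agents suffice for non-convergence. On larger weighted networks with a suitable initialization, the population average swings forever between nearly $0$ and nearly $1$ with probability arbitrarily close to one. In our examples some responses have zero slope at one point. This is necessary: if all slopes are positive, as they are for the model's original rule, the process converges almost surely.

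## I. Introduction and Related Work

People who want to fit in may say things they do not believe, and what they say then puts pressure on others. The interacting Pólya urn model of Jadbabaie, Makur, Mossel and Salhab [1] describes this feedback. An agent with bias $\gamma>0$ who has heard opinion $1$ with frequency $\mu$ declares it with probability
$$f(\mu,\gamma)=\frac{\gamma\mu}{1+(\gamma-1)\mu}.\tag{1}$$

Tang, Adler, Ajorlou and Jadbabaie [2] proved that on undirected networks the time-averaged declarations approach the equilibria of the expected dynamics. They construct their Lyapunov function for every monotone $C^1$ bijection in place of (1) [2, Sec. III-C], and they propose other nonlinear responses as a subject for further work. They leave open whether the process can keep moving inside a connected set of equilibria. We answer this question for their general class.

A single agent converges for every continuous response [3]. Urns with several colors can have limit cycles [4], but a strict Lyapunov function excludes these. Smooth gradient flows can have non-convergent trajectories [5], while analyticity prevents this in symmetric neural networks [6] and in stochastic gradient methods [7]. The gradient examples do not carry over to our setting, where each agent applies a function of one variable to a nonnegative average of her neighbors. Such dynamics preserve order. Generic orbits of strongly monotone flows approach the equilibria [8], and they converge if the linearization is also strongly positive [9]. For stochastic approximation with a cooperative irreducible mean field and nondegenerate noise, Benaïm and Faure [10] showed that the limit set is a point or an ordered arc.

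The closest example we know is the cooperative system of Sontag and Wang [11], in which two slowly decaying variables drive a third. Our "clocks" borrow this idea. In their system influence runs one way. Here every influence is returned with equal weight, and the example must also survive noise.

### A. Contributions

1. We determine the possible limit sets up to homeomorphism. They are exactly the nonempty compact connected subsets of Euclidean spaces, even for $C^\infty$ responses on unweighted networks (Theorem 2 and Corollary 1).
2. We show that non-convergence requires a response whose slope vanishes somewhere (Theorem 1).

*Prescribed limit sets.* This is the main result. With positive probability, from every initialization, eight agents can oscillate along an arc of equilibria and fourteen can circulate around a loop. The response functions are built for the purpose, and the motion is extremely slow.

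*The role of the slope.* The Lyapunov function of [2] is twice continuously differentiable only if all slopes are positive, a condition not listed among the hypotheses there. We check that approach to the equilibria holds without it. With it, we obtain convergence by combining [10] with a classical argument for one-dimensional kernels [12]. This covers the rule (1), whose equilibrium equation also appears in population genetics [13].

## II. Model Description

### A. Graph Notation

A network is a connected undirected graph on $n$ agents, with self-loops allowed and symmetric weights $a_{ij}\ge0$. We write $\deg(i)=\sum_j a_{ij}>0$ and $W=(a_{ij}/\deg(i))$. The norm $|\cdot|$ is the maximum norm, and "smooth" means $C^\infty$.

### B. Response Functions and Declared Opinions

**Definition 1.** A *response function* is an increasing $C^1$ bijection of $[0,1]$.

Agent $i$ has a response function $f_i$, written $f(\cdot,\gamma_i)$ in [2]. The process starts from an initialization $\beta(1)\in(0,1)^n$. Given the history $\mathcal H_t$, the agents independently declare opinions $\psi_{i,t+1}\in\{0,1\}$, with
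$$\mathbb P[\psi_{i,t+1}=1\mid\mathcal H_t]=f_i\big((W\beta(t))_i\big),\qquad \beta_i(t+1)=\frac{t\beta_i(t)+\psi_{i,t+1}}{t+1}.$$
Every finite history has positive probability. With $H_i(z)=f_i((Wz)_i)-z_i$, we have
$$\beta(t+1)-\beta(t)=\frac{H(\beta(t))+U(t+1)}{t+1},\tag{2}$$
where $U$ is a martingale difference sequence and $|U|\le1$.

**Definition 2.** An *equilibrium* is a zero of $H$. The *limit set* $\mathcal L$ is the set of accumulation points of $\beta(t)$.

We extend $f_i$ affinely beyond each endpoint, using the endpoint slope if it is positive and slope $1$ otherwise. Then $H$ is Lipschitz on $\mathbb R^n$. Let $L_0$ be a Lipschitz constant.

## III. Convergence Analysis

### A. Tools from Stochastic Approximation

The following standard device turns the noise into an exponentially small forcing term.

**Lemma 1.** Let $\beta(t)\in[0,1]^n$ satisfy (2), with martingale differences $|U|\le 1$. For each $t_0$ there is an event $\mathcal A(t_0)$ with
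$$\mathbb P[\mathcal A(t_0)^c\mid\mathcal H_{t_0}]\le 2n\sum_{t\ge t_0}e^{-t^{1/3}/2}$$
on which there is a bounded Lipschitz path $Z(s)$, $s\ge0$, with limit set $\mathcal L$, such that
$$|Z(0)-\beta(t_0)|\le t_0^{-1/3},\qquad |\dot Z-H(Z)|\le3L_0t_0^{-1/3}e^{-s/3}\quad\text{a.e.}$$

*Proof.* Let $M(t)=\sum_{t'>t}U(t')/t'$, and let $\mathcal A(t_0)$ be the event that $|M(t)|\le t^{-1/3}$ for all $t\ge t_0$. Azuma's inequality gives the probability bound.

Put $s_t=\sum_{t_0<t'\le t}1/t'$, and let $Z$ interpolate linearly between the values $Z(s_t)=\beta(t)+M(t)$. On $(s_t,s_{t+1})$ we have $\dot Z=H(\beta(t))$ and $s\le\log((t+1)/t_0)$. Therefore
$$|Z(s)-\beta(t)|\le t^{-1/3}+(t+1)^{-1}\le3t_0^{-1/3}e^{-s/3},$$
and the claims follow. ∎

**Proposition 1** ([10, Thm. 4.4 and Cor. 4.6]). Let $\tilde H$ be a Lipschitz $C^1$ vector field on $\mathbb R^n$ with a global attractor. Suppose its Jacobian is everywhere irreducible, with nonnegative off-diagonal entries. Consider (2) with field $\tilde H$ and bounded martingale differences. Suppose their conditional covariance is a continuous function of the state, with eigenvalues in a fixed compact subset of $(0,\infty)$. Then almost surely the limit set is an ordered arc, possibly a point, of equilibria at which $D\tilde H$ has no eigenvalue with positive real part.

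### B. Convergence under Positive Slopes

**Theorem 1.** On every network, and for all response functions, the following hold almost surely.

(a) $\mathcal L$ is a nonempty compact connected set of equilibria.

(b) If $f_i'>0$ on $[0,1]$ for every $i$, then $\mathcal L$ is a single point.

*Proof.* (a) The Lyapunov function of [2] is
$$V(z)=\sum_i\deg(i)\int_0^{z_i}f_i^{-1}-\frac12\sum_{i,j}a_{ij}z_iz_j .$$
It is $C^1$, and $\partial_iV=\deg(i)(f_i^{-1}(z_i)-(Wz)_i)$ has the opposite sign to $H_i$. So $\mathcal D=-\langle\nabla V,H\rangle$ is continuous, nonnegative, and zero exactly at equilibria.

Almost surely some $\mathcal A(t_0)$ occurs, and then $\frac d{ds}V(Z)=-\mathcal D(Z)+O(e^{-s/3})$. Hence $V(Z)$ has a limit $V_\infty$ and $\int\mathcal D(Z)\,ds<\infty$. Uniform continuity gives $\mathcal D(Z)\to0$. Finally, the limit set of a bounded continuous path is nonempty, compact and connected.

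(b) The matrix $J(z)=DH(z)+I$ is now nonnegative and irreducible. Let $\lambda(z)$ be its Perron root. We first show that, almost surely, $\mathcal L$ is a point or contains some $z$ with $\lambda(z)\le1$.

For an integer $m\ge3$, choose $C^1$ functions $\tilde f_i$ on $\mathbb R$ that agree with $f_i$ on $I_m=[1/m,1-1/m]$, have bounded positive slope, and take values in a compact subset of $(0,1)$. Proposition 1 applies to the process defined by the $\tilde f_i$. Both processes give positive probability to each finite history, and their transition laws agree on $I_m^n$. Their laws are therefore equivalent on the event that the state stays in $I_m^n$ from a given time on. Countably many such events cover the case $\mathcal L\subset(0,1)^n$.

By connectivity, the only equilibria on the boundary of the cube are $\mathbf 0$ and $\mathbf 1$. Suppose $\mathbf 0\in\mathcal L\ne\{\mathbf 0\}$. Then nonzero nonnegative equilibria accumulate at $\mathbf 0$. A limit of their directions is a nonnegative fixed vector of $J(\mathbf 0)$, so $\lambda(\mathbf 0)=1$. The point $\mathbf 1$ is symmetric.

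Now suppose that $\mathcal L$ is not a point and contains $z$ with $\lambda(z)\le1$. By Perron–Frobenius, $DH(z)$ has rank at least $n-1$. So some $n-1$ components of $H$, together with a linear function, form a $C^1$ chart near $z$. All nearby equilibria lie on the last coordinate axis of this chart. Since $\mathcal L$ is compact and connected, it contains a nondegenerate segment of that axis.

Let $z'$ be an inner point of the segment. Each $v$ in a small ball around $z'$ is within $C|H(v)|$ of the segment, on which $V=V_\infty$ and $\nabla V=0$. As $V$ is now $C^2$,
$$|V(v)-V_\infty|\le C|H(v)|^2\quad\text{in this ball.}\tag{3}$$
Positive slopes also give $|\nabla V|\le C|H|$ and $\mathcal D\ge c|H|^2$. Put
$$\Gamma(s)=|H(Z(s))|+e^{-s/3},\qquad\tilde V(s)=V(Z(s))-V_\infty+C_1e^{-2s/3}.$$
For large $C_1$ we get $d\tilde V/ds\le-c\Gamma^2$, so $\tilde V$ decreases strictly to $0$. While $Z$ is in the ball, (3) gives $\tilde V\le C\Gamma^2$, and thus
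$$-\frac d{ds}\sqrt{\tilde V}\ge c\Gamma\ge c'|\dot Z|.$$
The length traveled in the ball after time $s$ therefore tends to $0$. Since $z'$ is an accumulation point, $Z\to z'$, a contradiction. ∎

## IV. Prescribed Limit Sets

We now show that Theorem 1(a) gives the only topological restrictions on $\mathcal L$.

Fix a compact connected set $X\subset(0,1)^d$ that has a coordinatewise least element. Let
$$\mathcal Z=\{(4\sqrt{v_l}-2)_{l\le d}:v\in X\},$$
and let $\underline z$ be the least element of $\mathcal Z$. Choose $r\in[1,2)$ with $\mathcal Z\subset\mathcal B:=\prod_l[\underline z^l,r]$.

### A. The Network

The network $G_d$ has $d$ *blocks* of six agents $1_l,\dots,6_l$, and two *clock* agents $7$ and $8$. All weights are $1$, and every agent has a self-loop. Each block has the edges
$$\{1,2\},\ \{3,4\},\ \{1,5\},\ \{3,5\},\ \{2,6\},\ \{4,6\}.$$
In addition, $\{7,5_1,\dots,5_d\}$ and $\{8,6_1,\dots,6_d\}$ are cliques. This network is connected and not bipartite. We omit the block index $l$ from statements that hold in every block.

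Put $u_i=2\beta_i-1$ and $h_i=\sum_ja_{ij}u_j$. The equation $\dot\beta=H(\beta)$ becomes
$$\dot u_i=\varphi_i(h_i)-u_i,\qquad\text{where }\ \varphi_i\big(\deg(i)(2\mu-1)\big)=2f_i(\mu)-1.\tag{4}$$
We use the linear coordinates
$$x=u_1+u_2,\quad y=-u_3-u_4,\quad w_1=u_1,\quad w_2=-u_3,\quad p_1=u_5,\quad p_2=-u_6$$
in each block, together with $\xi_1=u_7+\sum_lu_{5_l}$ and $\xi_2=-u_8-\sum_lu_{6_l}$. We also write
$$g_1=w_1-w_2,\qquad g_2=g_1-x+y.\tag{5}$$

Let $\varphi_\pm(h)=h/2\pm(h^2-4)/8$. These functions map $(-2,2)$ onto $(-1,1)$ with slopes in $(0,1)$. They satisfy $\varphi_+(h)+\varphi_-(h)=h$ and $\varphi_+(-h)=-\varphi_-(h)$.

We prescribe the responses on *working intervals*: $|h|\le1+r/2$ for agents $1$–$4$, and $|h|\le1/2$ for the others.

| Agent $i$ | Input $h_i$ | Response $\varphi_i(h)$ |
|---|---|---|
| 1 | $x+p_1$ | $\varphi_-(h)$ |
| 2 | $x-p_2$ | $\varphi_+(h)$ |
| 3 | $-y+p_1$ | $\varphi_+(h)$ |
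| 4 | $-y-p_2$ | $\varphi_-(h)-\omega(h+\underline z)$ |
| 5 | $\xi_1+g_1$ | $\Phi_1(h)$ |
| 6 | $-\xi_2-g_2$ | $-\Phi_2(-h)$ |
| 7 | $\xi_1$ | $h-\Psi_1(h)$ |
| 8 | $-\xi_2$ | $h+\Psi_2(-h)$ |

Here $\omega$ is smooth, zero on $(-\infty,0]$, and strictly increasing on $[0,\infty)$. We fix it so small that $\varphi_4$ has positive slope and values in $(-1,1)$ on its working interval. The functions $\Phi_j=\Phi_j^l$ and $\Psi_j$ are chosen below, and they vanish at $0$.

Put $q(z,p)=(p_1-p_2)/2-z(p_1+p_2)/4$. While all inputs are in their working intervals, (4) is exactly
$$\begin{aligned}
\dot x&=q(x,p)-\tfrac18(p_1^2-p_2^2),\\
\dot y&=-q(y,p)-\tfrac18(p_1^2-p_2^2)+\omega(\underline z-y-p_2),\\
\dot w_1&=\varphi_-(x+p_1)-w_1,\qquad \dot w_2=\varphi_-(y-p_1)-w_2,\\
\dot p_j&=\Phi_j(\xi_j+g_j)-p_j,\\
\dot\xi_j&=\textstyle\sum_l\Phi_j^l(\xi_j+g_j^l)-\Psi_j(\xi_j).
\end{aligned}\tag{6}$$

For $z\in\mathcal B$, let $u[z]$ be the state with $x=y=z$, $w_1=w_2=\varphi_-(z)$ and $p_j=\xi_j=0$. It is an equilibrium. Let $K(X)$ be the set $\{u[z]:z\in\mathcal Z\}$ written in the coordinates $\beta$. The point of $K(X)$ corresponding to $v\in X$ has $\beta_7=\beta_8=1/2$, and its $l$th block is
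$$\big(2\sqrt{v_l}-v_l,\ \ v_l,\ \ (1-\sqrt{v_l})^2,\ \ 1-v_l,\ \ \tfrac12,\ \ \tfrac12\big).$$
So the coordinates of agents $2_1,\dots,2_d$ map $K(X)$ homeomorphically onto $X$.

The construction rests on the identity
$$q(z,p)=\rho\,(c-z)\qquad\text{when }p=\rho\,(2+c,\,2-c).\tag{7}$$
However small $\rho>0$ is, the ratio $p_1/p_2$ sets a target $c$ that attracts $x$. This ratio can oscillate while $p_1$ and $p_2$ both decrease to zero. The clocks supply the decreasing inputs. The mirror variable $y$ cancels the influence of $x$ on agents $5$ and $6$, as long as $y\approx x$.

The difficulty is that $c$ repels $y$. We therefore work in rounds. Each round first presses $y$ against the wall formed by $\omega$, which erases its error, and then makes one tour of $\mathcal Z$.

### B. Planning a Round

For $k\ge0$ put
$$\alpha_k=8^{-k}(2-r)/32,\qquad\kappa_k=\alpha_k/(100d).$$
Choose a smooth path $Y_k:\mathbb R\to\mathcal B$ that equals $\underline z$ outside $(0,1)$ and whose image is within Hausdorff distance $2^{-k}$ of $\mathcal Z$. To obtain it, join the points of a fine net of $\mathcal Z$ by chains of short segments with endpoints in $\mathcal Z$, and stop smoothly at each corner. Such chains exist because $\mathcal Z$ is connected.

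**Lemma 2.** Fix $k$, and write $\alpha=\alpha_k$ and $\kappa=\kappa_k$. There are $T\ge3$, a smooth function $\xi^*$ on $[0,T]$, and smooth functions $x^*,y^*,p_1^*,p_2^*,R$ on $[0,T]$ for each block, with the following properties. Here $w_1^*=\varphi_-(x^*)$, $w_2^*=\varphi_-(y^*)$, and $g_j^*$ is given by (5).

1. $(x^*)'=q(x^*,p^*)$ and $(y^*)'=-q(y^*,p^*)+R$. Also $0\le R\le\kappa$, and $R=0$ whenever $y^*\ne\underline z$.
2. The vector $(y^{*l})_l$ traverses $Y_k$. Moreover $|x^*-y^*|\le\kappa$ and $|g_j^*|\le\kappa$.
3. On $[0,1]$ we have $x^*=\underline z+\kappa$, $y^*=\underline z$ and $p^*=\bar p:=(2+\underline z+\kappa,\,2-\underline z-\kappa)$. On $[T-1,T]$ we have $|x^*-\underline z|\le\kappa/100$, $y^*=\underline z$ and $p^*=0$.
4. Each $p_j^*$ is nonincreasing, and $\xi^*$ and $\xi^*+g_j^*$ have negative derivatives. At $0,1,T-1,T$, the function $\xi^*$ equals $6\alpha,4\alpha,3\alpha,3\alpha/2$, respectively.

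*Proof.* Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For small $\theta>0$ and $\tau\in\mathbb R$, set
$$y(\tau)=Y_k(\theta\tau),\qquad c=y-y'+\kappa\chi.$$
Let $x$ solve $x'=c-x$, with $x=\underline z+\kappa$ for $\tau\le-1$.

The difference $v=x-y$ satisfies $v'=-v+\kappa\chi-2y'$. It is therefore the convolution of $\kappa\chi-2y'$ with the probability density $e^{-\tau}\mathbb 1_{\tau>0}$. For small $\theta$ this gives
$$|v|\le\kappa,\qquad\int_{\mathbb R}|v'|\le\kappa+O(\theta),\qquad\int_0^\infty|v|=O(1).$$
We also have $|c-y|\le\kappa$, so $|c|<2$.

With $w_1=\varphi_-(x)$ and $w_2=\varphi_-(y)$, the functions in (5) are
$$g_1=v\Big(\frac12-\frac{x+y}8\Big),\qquad g_2=-v\Big(\frac12+\frac{x+y}8\Big).$$
Hence $|g_j|\le\kappa$ and $|g_j'|\le|v'|+|v|(|v'|+2|y'|)/8$. Since $y'=O(\theta)$ and $y'$ vanishes for $\tau\le0$, we can fix $\theta$ so that $\int|g_j'|\le2\kappa$.

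The derivative $c'$ is supported in $[-1,1/\theta]$. So there is a smooth positive function $\varrho$, equal to $1$ on $(-\infty,-2]$, with $-\varrho'/\varrho\ge|c'|/(2-|c|)$ in every block. Then $\varrho\,(2\pm c)$ is nonincreasing. Define $\tau(\sigma)$ by
$$\tau(1)=-2,\qquad\tau'(\sigma)=\rho(\sigma):=\varrho(\tau(\sigma))\,\chi(\sigma-T+1).$$
As $T\to\infty$ we have $\tau(T-1)\to\infty$. Fix $T\ge3$ so that $\tau(T-1)\ge1/\theta$ and $|x(\tau(T-1))-\underline z|\le\kappa/100$. Put
$$x^*=x(\tau),\quad y^*=y(\tau),\quad p^*=\rho\,(2+c(\tau),\,2-c(\tau)),\quad R=\rho\kappa\chi(\tau).$$
Using (7), we obtain properties 1–3 and the monotonicity of $p_j^*$.

Finally, $\sum_{j,l}|(g_j^{*l})'|$ vanishes outside $(1,T-1)$ and has integral at most $4d\kappa<\alpha$. We can therefore choose a smooth $\xi^*$ with the four stated values and with $-(\xi^*)'$ strictly larger than this sum. ∎

By property 4, the plan defines smooth functions $P_j=P_j^l$, $Q_j$ and $N$ of one variable:
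$$P_j(\xi^*+g_j^*)=p_j^*,\qquad Q_j(\xi^*)=\sum_lp_j^{*l},\qquad N(\xi^*)=-(\xi^*)'.\tag{8}$$
Extend them smoothly to $\mathbb R$, bounded together with each derivative, as follows.

- $P_j$ is nondecreasing. It equals $0$ on $[-16\alpha,2\alpha]$ and $\bar p_j$ on $[5\alpha,16\alpha]$. It has positive slope outside $[-16\alpha,16\alpha]$.
- $Q_j$ equals $0$ on $(-\infty,3\alpha]$ and $\sum_l\bar p_j^l$ on $[4\alpha,\infty)$.
- $N$ equals $0$ on $(-\infty,\alpha]$ and is positive on $(\alpha,\infty)$.

By lowering $N$ inside $(7\alpha,8\alpha)$ only, we can make
$$S=\int_{6\alpha}^{8\alpha}\frac{d\xi}{N(\xi)}$$
as large as we wish. Lemma 3 fixes $S$ for $k\ge1$. For $k=0$ any value will do.

Restore the index $k$, and let $B_k$ be the sum of the $C^{k+1}$ norms of all these functions. For numbers $\epsilon_k\in(0,1]$ with $\sum_k\epsilon_kB_k\le1/4$, define
$$\Phi_j=\sum_{k\ge0}\epsilon_kP_{j,k},\qquad\Psi_j=\sum_{k\ge0}\epsilon_k(Q_{j,k}+N_k).\tag{9}$$
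These functions are smooth, vanish at $0$, and have $C^1$ norm at most $1/4$. We have $\Phi_j'(0)=0$. For $h\ne0$ we have $\Phi_j'(h)>0$, because $16\alpha_k<|h|$ for large $k$.

On its working interval, each $\varphi_i$ is now strictly increasing, with slope below $2$ and values in $(-1,1)$. That interval ends more than distance $1$ from $\pm\deg(i)$. So $\varphi_i$ extends to a smooth bijection $[-\deg(i),\deg(i)]\to[-1,1]$ with slopes in $(0,2]$ on the added parts. This defines the response functions. We can take $L_0=2d+7$, whatever the $\epsilon_k$ are.

### C. Following the Plan

Call a state *$(k,\eta)$-ready* if, in every block and for $j=1,2$,
$$|x-\underline z|,\ |y-\underline z|,\ |w_j-\varphi_-(\underline z)|\le\frac{\kappa_k}2,\qquad|p_j|\le\eta,\qquad|\xi_j-12\alpha_k|\le\alpha_k.$$
An *$\eta$-solution* is a Lipschitz path $u(s)$, $s\ge0$, that satisfies (4) almost everywhere up to an error of norm at most $\eta e^{-s/3}$.

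**Lemma 3.** For each $k\ge1$ there are $S=S_k\ge3$ and $\eta=\eta_k\in(0,1)$, independent of the sequence $(\epsilon_m)$, with the following property. Suppose that
$$\epsilon_k\le\eta\,\epsilon_{k-1},\qquad\sum_{m>k}\epsilon_mB_m\le\eta\,\epsilon_k.\tag{10}$$
Then every $\eta$-solution with a $(k,\eta)$-ready initial state is $(k+1,\epsilon_k)$-ready at time $(S+T)/\epsilon_k$. Until then it stays within $C\alpha_k$ of $u[y^*(\max\{0,\epsilon_ks-S\})]$, where $C$ depends only on $d$.

*Proof.* Write $\epsilon=\epsilon_k$, so that $\epsilon\le\eta$, and drop the index $k$ elsewhere. We fix $S\ge3$ and let $\eta\to0$. Bounds written $O(\cdot)$ or $o(1)$ may depend on $k$ and $S$, but they are uniform over the solutions and over the sequences satisfying (10).

Let $\nu$ denote any term of size $O(\eta(\epsilon+e^{-s/3}))$. The integral of $|\nu|$ over the round is $O(\eta)$. On $[0,16\alpha]$, every function of an earlier round vanishes except $N_{k-1}$. So on this interval
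$$\Phi_j=\epsilon P_j+\nu,\qquad\Psi_j=\epsilon(Q_j+N)+\epsilon_{k-1}N_{k-1}+\nu.$$
Recall that $N_{k-1}$ is zero up to $8\alpha$ and positive beyond.

**Stage 1: erasing the errors, $0\le\epsilon s\le S$.** We argue up to the first exit from the region
$$|x-\underline z|,\ |y-\underline z|,\ |w_j-\varphi_-(\underline z)|\le2\kappa,\qquad|p_j|\le\kappa,\qquad 5.5\alpha\le\xi_j\le14\alpha.$$
In this region (6) applies and $|g_j|\le8\kappa<\alpha/2$. Thus $P_j(\xi_j+g_j)=\bar p_j$, and $\dot p_j=\epsilon\bar p_j-p_j+\nu$. Since $p_j(0)=O(\eta)$, it follows that $p_j=\epsilon\bar p_j+\nu$ and $p_j^2=\nu$. The equations become
$$\begin{aligned}
\dot x&=\epsilon(\underline z+\kappa-x)+\nu,\\
\dot y&=\epsilon(y-\underline z-\kappa)+\omega(\underline z-y-p_2)+\nu,\\
\dot\xi_j&=-\epsilon N(\xi_j)-\epsilon_{k-1}N_{k-1}(\xi_j)+\nu.
\end{aligned}$$

*The variable $x$.* The first equation gives
$$x-\underline z-\kappa=e^{-\epsilon s}(x(0)-\underline z-\kappa)+O(\eta).$$
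So $|x-\underline z|\le\kappa+o(1)$ throughout, and $|x-\underline z-\kappa|\le e^{-S}+o(1)$ when $\epsilon s\ge S-1$.

*The variable $y$.* Let $\hat y=y-\underline z-\int_0^s\nu$, using the $\nu$ in the second equation. Fix $0<\delta<\kappa/2$ and take $\eta$ small. If $\delta\le\hat y\le2\kappa/3$, the wall term is zero and $d\hat y/ds\le-\epsilon\kappa/4$. If $\hat y\le-\delta$, then
$$d\hat y/ds\ge\omega(\delta/2)-3\epsilon\kappa\ge\epsilon\kappa/4.$$
Hence $|\hat y|\le\max\{\delta,\ \kappa/2-\epsilon s\kappa/4\}$. As $\delta$ is arbitrary, $y=\underline z+o(1)$ when $\epsilon s\ge2$.

*The clocks.* The function $\hat\xi=\xi_j-\int_0^s\nu$ is decreasing. Measure time by $\epsilon s$. Above $8\alpha+\delta$, the speed of $\hat\xi$ is at least $\eta^{-1}\min_{[8\alpha+\delta/2,14\alpha]}N_{k-1}$. Everywhere in the region its speed is at least $\min_{[5.5\alpha,14\alpha]}N>0$. So it reaches $8\alpha-\delta$ in time $O(\delta)+o(1)$. From then on the term $N_{k-1}$ is zero, and
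$$\int_{\hat\xi}^{8\alpha}\frac{d\xi}{N(\xi)}=\epsilon s+O(\delta)+o(1).$$
As $\delta$ is arbitrary, $6\alpha-o(1)\le\xi_j\le13\alpha+o(1)$ throughout, and $\xi_j=6\alpha+o(1)$ when $\epsilon s=S$.

*The variables $w_j$.* Up to $O(\eta)$, each is an exponentially weighted average of its initial value and the past values of $\varphi_-(x)$ or $\varphi_-(y)$. Since $\varphi_-$ is $1$-Lipschitz, $|w_j-\varphi_-(\underline z)|\le\kappa+o(1)$. At the end of the stage, all but $e^{-1/\epsilon}$ of the weight lies on times with $\epsilon s\ge S-1$.

These bounds show that no exit occurs for small $\eta$. Also $e^{-S/(3\epsilon)}\le\epsilon$, so from the end of this stage on we have $\nu=O(\eta\epsilon)$. At the end of the stage, each of
$$x,\quad y,\quad\xi_j,\quad w_j,\quad p_j/\epsilon\tag{11}$$
is therefore within $\Delta:=2e^{-S}$ of its planned value $x^*,y^*,\xi^*,w_j^*,p_j^*$ at $0$.

**Stage 2: the tour.** Let $\sigma=\epsilon s-S\in[0,T]$, and let primes denote $d/d\sigma$. We argue until one of the quantities (11) differs from its planned value by $\kappa/100$. Until then (6) applies and $\xi_j<7\alpha$. Hence $N_{k-1}(\xi_j)=0$, and only the part of $N$ that is independent of $S$ is used. Below, $L\ge1$ denotes constants independent of both $S$ and $\eta$.

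Let $E(\sigma)$ be the largest error on $[0,\sigma]$ among the variables $x$ and $y$ of all blocks and $\xi_1,\xi_2$. If $\epsilon z'=m-z$ and $z^*$ is smooth, variation of constants gives
$$|z-z^*|(\sigma)\le|z-z^*|(0)+\sup_{[0,\sigma]}|m-z^*|+\epsilon\sup|(z^*)'|.$$
Apply this first to $w_j$, and then, using (5) and (8), to $p_j/\epsilon$. Absorbing terms $o(1)$ into $\Delta$, we obtain
$$|w_j-w_j^*|,\quad|g_j-g_j^*|,\quad|p_j/\epsilon-p_j^*|\ \le\ L(\Delta+E).\tag{12}$$
The remaining equations are
$$\begin{aligned}
x'&=q(x,p/\epsilon)+o(1),\\
y'&=-q(y,p/\epsilon)+\Omega+o(1),\qquad\Omega:=\epsilon^{-1}\omega(\underline z-y-p_2),\\
\xi_j'&=\textstyle\sum_lP_j^l(\xi_j+g_j^l)-Q_j(\xi_j)-N(\xi_j)+o(1).
\end{aligned}$$
The plan satisfies the same equations, with $R$ in place of $\Omega$ and without the error terms.

For small $\eta$, the difference $\Omega-R$ never increases an error in $y$ of size at least $\Delta$:

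- If $y\ge y^*+\Delta$, then $y\ge\underline z+\Delta$, so $\Omega=0\le R$.
- If $y\le y^*-\Delta$ and $R=0$, then $\Omega\ge R$ trivially.
- If $y\le y^*-\Delta$ and $R>0$, then $y^*=\underline z$, so $\Omega\ge\omega(\Delta/2)/\epsilon\ge R$.

Together with (12), this yields
$$E(\sigma)\le\Delta+L\int_0^\sigma(\Delta+E).$$
By Gronwall's inequality and (12), all errors in (11) are at most $4Le^{LT-S}$. Since $L$ and $T$ do not depend on $S$, we can fix $S$ so that this is less than $\kappa/100$. We then fix $\eta$ small enough for all the preceding estimates and for $5\eta\le\kappa$. The bounds now hold up to $\sigma=T$, and $|p_j|\le\kappa$ throughout.

At $\sigma=T$, property 3 of Lemma 2 shows that $|x-\underline z|$, $|y-\underline z|$ and $|w_j-\varphi_-(\underline z)|$ are at most $\kappa/50<\kappa_{k+1}/2$, and that $|p_j|\le\epsilon$. Also $\xi^*(T)=12\alpha_{k+1}$ and $\kappa/100<\alpha_{k+1}$. So the state is $(k+1,\epsilon)$-ready. The last assertion of the lemma follows from the bounds of the two stages and property 2. ∎

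### D. The Full Stochastic Dynamics

A *blow-up* of a network replaces agent $i$ by a class of $n_i$ agents with her response function and initialization. Each agent of class $i$ is joined to each agent of class $j$ with weight $a_{ij}/(n_in_j)$, including self-loops when $i=j$. The class averages then satisfy (2) with the original field $H$. Their noise terms are bounded by $1$ and have conditional variances at most $1/n_i$.

**Theorem 2.** Let $X\subset(0,1)^d$ be compact and connected, with a coordinatewise least element, and let $\delta>0$. There are smooth response functions on the unweighted network $G_d$ of $6d+2$ agents with the following properties.

(a) All slopes are positive, except that $f_i'(1/2)=0$ for the $2d$ agents $5_l,6_l$.

(b) For every initialization, $\mathbb P[\mathcal L=K(X)]>0$.

(c) There is an initialization such that, in every blow-up whose classes are all sufficiently large, the vector of class averages has limit set $K(X)$ with probability at least $1-\delta$.

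*Proof.* Take $S_k$ and $\eta_k$ from Lemma 3. These determine the $B_k$. Given a small $\epsilon_0$, choose $\epsilon_1,\epsilon_2,\dots$ in turn so that
$$\epsilon_m\le\min\{\eta_m\epsilon_{m-1},\,\eta_{m+1}\},\qquad\epsilon_mB_m\le2^{-m}\min\{\epsilon_0,\eta_1\epsilon_1,\dots,\eta_{m-1}\epsilon_{m-1}\}.$$
Then (10) holds for all $k\ge1$, and $\sum_k\epsilon_kB_k\le(B_0+1)\epsilon_0$. For small $\epsilon_0$, the response functions defined by (9) satisfy (a).

Consider an $\eta_1$-solution whose initial state is $(1,\eta_1)$-ready. Round $k$ lasts at least $3/\epsilon_k$. During it, the bound on the forcing is multiplied by at most $e^{-1/\epsilon_k}\le\epsilon_k\le\eta_{k+1}$. By Lemma 3 and induction, the path after round $k$ is an $\eta_{k+1}$-solution with a $(k+1,\eta_{k+1})$-ready initial state. So every round is completed. Since $\alpha_k\to0$ and the images of $Y_k$ converge to $\mathcal Z$, the limit set of the path is $\{u[z]:z\in\mathcal Z\}$.

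Let $b\in(0,1)^{6d+2}$ be the state given by
$$x=y=\underline z,\qquad w_j=\varphi_-(\underline z),\qquad p_j=0,\qquad\xi_j=12\alpha_1.$$
There is $\delta_0>0$ such that every state within $2\delta_0$ of $b$ is $(1,\eta_1)$-ready. Choose $t_0$ so that
$$t_0^{-1/3}\le\delta_0,\qquad6L_0t_0^{-1/3}\le\eta_1,$$
and so that the probability bound in Lemma 1 is at most $\min\{\delta,1\}/2$. None of these choices depends on $\epsilon_0$. If $|\beta(t_0)-b|\le\delta_0$ and $\mathcal A(t_0)$ occurs, then $2Z-\mathbf 1$ is an $\eta_1$-solution with a $(1,\eta_1)$-ready initial state. Hence $\mathcal L=K(X)$.

From any initialization, some finite history brings $\beta(t_0)$ within $1/t_0\le\delta_0$ of $b$. This history has positive probability, which proves (b).

For (c), start at $b$, and let $\beta$ denote the class averages. By (6), $H(b)=O(\epsilon_0)$. By (2),
$$|\beta(t+1)-b|\le(1+L_0)|\beta(t)-b|+|H(b)|+|U(t+1)|.$$
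Fix $\epsilon_0$ so that the terms $|H(b)|$ contribute at most $\delta_0/2$ by time $t_0$. By Chebyshev's inequality, if all classes are large enough, the noise terms contribute at most $\delta_0/2$ with probability at least $1-\delta/2$. Together with the bound for $\mathcal A(t_0)$, this proves (c). ∎

**Corollary 1.**

(a) A subset of a Euclidean space is homeomorphic to a set that equals $\mathcal L$ with positive probability, for some network and response functions, if and only if it is nonempty, compact and connected. Unweighted networks and smooth responses suffice.

(b) For each $\delta\in(0,1/2)$, there are smooth responses on the eight-agent network $G_1$ such that, from every initialization and with positive probability,
$$\liminf_{t\to\infty}\beta_2(t)\le\delta\qquad\text{and}\qquad\limsup_{t\to\infty}\beta_2(t)\ge1-\delta.$$
On a suitable weighted network with a suitable initialization, the same inequalities hold for the population average $\frac1n\sum_i\beta_i(t)$ with probability at least $1-\delta$.

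*Proof.* Necessity in (a) is Theorem 1(a). For sufficiency, translate the given subset of $\mathbb R^m$ so that it contains $0$, and apply
$$v\mapsto(|v|+v_1,\dots,|v|+v_m,\ |v|).$$
This is a homeomorphism onto a set with least element $0$. Scale and translate that set into $(0,1)^{m+1}$, and apply Theorem 2.

For (b), take $d=1$ and $X=[\delta/2,1-\delta/2]$. For the population average, use a blow-up in which class $2$ contains at least a fraction $1-\delta/2$ of the agents. ∎

If $X$ is the boundary of an axis-parallel square, we can let every $Y_k$ go once around in the same direction. Fourteen agents then circulate forever around a loop of equilibria with positive probability. This is the cycling behavior that [2] could not rule out. It does not conflict with Proposition 1, because the zero slopes make the Jacobian reducible along $K(X)$.

## V. Conclusion

For the general response functions of [2], time-averaged declarations approach a compact connected set of equilibria, and nothing more can be said about the topology of that set. Symmetric influence, smoothness and strict monotonicity together do not make opinions settle. Positive slopes do.

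Our smallest example has two agents with a point of zero slope. We do not know whether one such agent is enough, or whether non-convergence can have probability exactly one.
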